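\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On Maximally Diverse Features in Energy-based Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature diversity, the sum of squared differences between the features of a model, has been proposed as a measure of non-redundancy and as a regularizer for energy-based models. We ask which feature sets maximize it. Consider a ReLU layer with bounded weight vectors and a centered Gaussian input with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We prove that, at every width, the weights of a maximizer span exactly a leading principal subspace. Wide maximizers discard every component with variance below $(4/\pi^2)\lambda_1$, and this constant is optimal. If $\lambda_2\le(4/\pi^2)\lambda_1$, a maximizer of even width consists of copies of two features. In general, the number $k$ of retained components obeys a water-filling law: $\sum_{\ell\le k}(1-\lambda_k/\lambda_\ell)$ stays below an absolute constant, and for wide layers and slowly decaying spectra its critical level is $1/(\pi-1)$. With two or more hidden layers, a maximizer has at most three distinct features under any input distribution. The cut-off $4/\pi^2$ persists when a training loss is added.
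\end{abstract}

\section{Introduction}

An energy-based model (EBM) scores a configuration of variables by a scalar and predicts by minimizing this score \cite{lecun}. The score is usually computed from an inner model $G(x)=\sum_{i=1}^D w_i\phi_i(x)$ with learned features $\phi_1,\dots,\phi_D$. Laakom, Raitoharju, Iosifidis and Gabbouj \cite{laakom} call the features $\vartheta$-diverse if $\frac12\sum_{i\ne j}(\phi_i(x)-\phi_j(x))^2\ge\vartheta^2$ with high probability. They give generalization bounds that decrease with $\vartheta$. To obtain non-redundant features, they then subtract a multiple of this quantity, summed over the data, from the training loss.

This leaves a basic question open: \emph{what does a maximally diverse feature set look like?} One expects its neurons to spread over the input space, and to cover more of it as the layer grows. We show that they stay in a subspace whose dimension is bounded independently of the width, and that they are often exact copies of each other. We study the following objects, where $|\cdot|$ is the Euclidean norm.

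\begin{definition}[maximally diverse layer]
The mean diversity of a feature set is
\begin{equation}
\Theta=\E_x\Big[\frac12\sum_{i\ne j}\big(\phi_i(x)-\phi_j(x)\big)^2\Big].
\end{equation}
A layer of width $D\ge2$ is a tuple $U=(u_1,\dots,u_D)$ of vectors in $\R^n$ with $|u_i|\le1$. Its features are $\phi_i(x)=(u_i\cdot x)_+$, and its rank is the dimension of the span of the $u_i$. It is maximally diverse if it maximizes $\Theta(U)$ among the layers of width $D$.
\end{definition}

Some normalization is needed, because $\Theta$ is homogeneous of degree two. A bound on each neuron is more favorable to diversity than a shared budget. Indeed, $\Theta=(D-1)\sum_i\E\phi_i^2-\sum_{i\ne j}\E\phi_i\phi_j$. Under a budget on $\sum_i|u_i|^2$ or on $\sum_i\E\phi_i^2$, all cross terms vanish at a maximizer, so for a centered Gaussian input at most two neurons are non-zero.

Diversity of weights and of activations has mostly been studied through generalization bounds and experiments \cite{xie,wld,laakom}. We know of no earlier description of the maximizers of $\Theta$. The closest results concern dimensional collapse in self-supervised learning \cite{jing}. Tian \cite{tian} shows that a contrastive variance objective selects a rank-one principal component solution in deep linear networks. For two-layer ReLU networks he treats one-hot inputs and finds that higher ranks can occur, without determining them. Ziyin et al.\ \cite{ziyin} solve quartic landscapes of linear models and, under normalization, obtain a collapse condition of water-filling type. Water-filling also governs the optimal error of two-layer autoencoders \cite{shevchenko}. In potential theory, measures that minimize strongly anisotropic Riesz energies can lose dimension \cite{carrillo}; see \cite{mora} for confinement to an ellipsoid. These works concern other objectives. Our results give the exact span of every optimizer of a nonlinear layer at finite width, and bound its dimension for an arbitrary spectrum with asymptotically sharp constants.

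Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the input covariance. Our contributions are as follows.
\begin{itemize}
\item For Gaussian inputs, a maximally diverse layer spans a leading principal subspace. Wide layers use no component below $(4/\pi^2)\lambda_1$ (Theorem~\ref{t1}).
\item The constant $4/\pi^2$ is optimal, and it is the threshold for collapse to two features (Theorem~\ref{t2}).
\item We bound the rank from both sides by a water-filling law with sharp level $1/(\pi-1)$ (Theorem~\ref{t3}).
\item In deeper networks, collapse occurs for every input distribution (Theorem~\ref{t4}).
\item For any fixed regularization strength, wide regularized models with bounded output weights ignore the components below $(4/\pi^2)\lambda_1$ (Theorem~\ref{t5}).
\end{itemize}

\section{Structure of Maximally Diverse Feature Sets}

Except in Section~\ref{deep}, we take $x\sim\mathcal N(0,\Sigma)$ with $\Sigma=\diag(\lambda_1,\dots,\lambda_n)\succ0$ and $n\ge2$. The standard basis is $e_1,\dots,e_n$. In all lemmas and proofs, we rescale so that $\lambda_1=1$ and write $c=2/\pi$.

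Write $x=\Sigma^{1/2}g$ with $g$ standard normal, and let $\psi_v(g)=(v\cdot g)_+$. Then $\phi_i=\psi_{v_i}$, where $v_i=\Sigma^{1/2}u_i$ ranges over the ellipsoid $\mathcal E=\{v:v^T\Sigma^{-1}v\le1\}$. Put $r_i=|v_i|\le1$, $\hat v_i=v_i/r_i$ and $\rho_{ij}=\hat v_i\cdot\hat v_j$. If $v_i=0$, then $\hat v_i$ is any unit vector. For functions of $g$, $\|\cdot\|$ is the $L^2$ norm, and for matrices it is the operator norm. We first recall the arc-cosine kernel and its derivatives.

\begin{lemma}[\cite{cho,safran}]\label{l1}
Let $v,v'$ have norms $r,r'$ and directions $\hat v,\hat v'$, and let $\rho=\hat v\cdot\hat v'$. Then
\[
K(v,v'):=4\,\E[\psi_v\psi_{v'}]=rr'\big(\rho+\kappa(\rho)\big),\qquad
\kappa(\rho)=c\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).
\]
The function $K(\cdot,v')$ is twice continuously differentiable away from $0$, with
\begin{align*}
\nabla_vK&=c\,r'\sqrt{1-\rho^2}\;\hat v+(1+c\arcsin\rho)\,v',\\
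\nabla_v^2K&=\frac{c\,r'\sqrt{1-\rho^2}}{r}\,\big(I-\hat v\hat v^T+\nu\nu^T\big),
\qquad \nu=\frac{\hat v'-\rho\hat v}{\sqrt{1-\rho^2}}.
\end{align*}
At $\rho=\pm1$, the Hessian takes its limiting value $0$.
\end{lemma}

Let $\eps=1/(D-1)$. By Lemma~\ref{l1}, as a function of the $i$-th neuron alone, $\Theta$ equals a constant plus $\frac{D-1}2f_i(v_i)$, where
\begin{equation}
f_i(v)=|v|^2-\eps\sum_{j\ne i}K(v,v_j).
\end{equation}
In a maximally diverse layer, each $v_i$ therefore maximizes $f_i$ on $\mathcal E$. All proofs are in the supplementary material.

\subsection{Principal Components}

The first lemma identifies the span of the weights.

\begin{lemma}\label{l2}
In a maximally diverse layer of rank $k$, every non-zero $u_i$ has norm one. The span of the $u_i$ has an orthonormal basis of eigenvectors of $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_k$. Some maximally diverse layer with the same width and span has no zero weight.
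\end{lemma}

To study the rank, we may thus assume that $|u_i|=1$ for all $i$ and that the weights span $F=\operatorname{span}(e_1,\dots,e_k)$. Lemmas~\ref{l3} and~\ref{l4} concern such a maximally diverse layer. Define
\[
\alpha_i=\frac{c\,\eps}{r_i}\sum_{j\ne i}r_j\sqrt{1-\rho_{ij}^2},\qquad
b_i=2-\alpha_i,\qquad
\gamma_i=r_i^2+f_i(v_i),\qquad
\sigma_i=-\eps\sum_{j\ne i}\hat v_i\cdot v_j.
\]
Let $V$ be the matrix with rows $v_i^T$. Let $B=\diag(b_i)$, $\Gamma=\diag(\gamma_i)$ and $H=(1+c\arcsin\rho_{ij})_{i,j}$.

\begin{lemma}\label{l3}
We have $H\succeq c\,(\rho_{ij})_{i,j}\succeq0$ and
\begin{equation}\label{first}
(B+2\eps I)V-\Gamma V\Sigma^{-1}=\eps HV.
\end{equation}
Some neuron $i$ satisfies
\begin{equation}\label{witness}
\gamma_i\le\lambda_k(b_i+2\eps).
\end{equation}
For every $i$, there is a matrix $N_i\succeq0$ with trace $\alpha_i$ and range in $F$ such that
\begin{equation}\label{second}
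b_i|y|^2-y^TN_iy\le\gamma_i\,y^T\Sigma^{-1}y\qquad\text{for all }y\perp\Sigma^{-1}v_i.
\end{equation}
\end{lemma}

Lemma~\ref{l3} is local. The next lemma uses one global comparison: no neuron gains by jumping to $\pm e_1$.

\begin{lemma}\label{l4}
Every neuron satisfies $r_i\ge c-|\sigma_i|$, $\alpha_i\le\min\{1+|\sigma_i|/r_i,\ 1.69\}$, and
\begin{equation}\label{key}
\gamma_i\ge c^2\big(b_i-3|\sigma_i|/r_i\big).
\end{equation}
\end{lemma}

The imbalance $\sigma_i$ is $O(D^{-1/2})$. Comparing (\ref{witness}) with (\ref{key}) then gives our first main result.

\begin{theorem}\label{t1}
For every $n$, $\Sigma$ and $D$, the weights of a maximally diverse layer of rank $k$ span a principal subspace for the eigenvalues $\lambda_1,\dots,\lambda_k$, and
\begin{equation}
\lambda_k\ge\frac4{\pi^2}\Big(1-\frac{10}{\sqrt D}\Big)\lambda_1.
\end{equation}
\end{theorem}

Since $4/\pi^2\approx0.405$, a sufficiently wide layer puts exactly zero weight on every component with at most $40\%$ of the top variance. This holds even when those components together carry almost all the variance of the input.

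\subsection{Collapse to Two Features}

When only one component lies above the cut-off, we can find the maximizers explicitly. The reason is that all admissible features lie in one ball of $L^2$, and two of them are the ends of a diameter.

\begin{lemma}\label{l5}
If $\lambda_2\le c^2$, then $\big\|\psi_v-\tfrac12|g_1|\big\|^2\le\frac14$ for all $v\in\mathcal E$.
\end{lemma}

\begin{theorem}\label{t2}
Let $D$ be even and $s=\sqrt{\lambda_2/\lambda_1}$.
\begin{enumerate}
\item[(a)] If $s\le2/\pi$, then $\max\Theta=\lambda_1D^2/4$. Every maximally diverse layer consists of $D/2$ copies of $(x_1)_+$ and $D/2$ copies of $(-x_1)_+$.
\item[(b)] If $s>2/\pi$ and $Ds(s-2/\pi)>1$, every maximally diverse layer has rank at least two.
\end{enumerate}
\end{theorem}

In case (a), all but two neurons of the most diverse layer are redundant. Case (b) shows that the constant in Theorem~\ref{t1} cannot be increased.

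\subsection{Water-filling Law for the Rank}

A component above the cut-off need not be used. What matters is how far it falls behind all earlier components together. Define
\begin{equation}
\Lambda_j=\sum_{\ell=1}^j\Big(1-\frac{\lambda_j}{\lambda_\ell}\Big),\qquad
\delta_j=1-\frac{\lambda_j}{\lambda_1}.
\end{equation}
The sequence $\Lambda_j$ starts at $0$ and is non-decreasing.

\begin{theorem}\label{t3}
There is an absolute constant $C$ such that, for every $n$, $\Sigma$ and $D$, the rank $k$ of every maximally diverse layer satisfies
\begin{equation}\label{upper}
\Lambda_k\le\min\Big\{13,\ \frac1{\pi-1}+C\Big(\delta_k+\frac kD\Big)\Big\}.
\end{equation}
If $k<n$, it also satisfies
\begin{equation}\label{lower}
\Lambda_{k+1}\ge\max\Big\{\frac18-\frac kD,\ \frac1{\pi-1}-C\Big(\delta_{k+1}+\frac kD\Big)\Big\}.
\end{equation}
\end{theorem}

Thus the layer takes components in order until $\Lambda_j$ reaches a constant level, unless it first runs short of neurons or of input dimensions. Further width cannot take it past this level. Power-law spectra illustrate all three theorems.

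\begin{corollary}\label{cor}
Let $\lambda_\ell=\ell^{-\zeta}$ with $\zeta>0$, and consider any maximally diverse layer.
\begin{enumerate}
\item[(a)] If $\zeta\ge\log_2(\pi^2/4)\approx1.303$ and $D$ is even, it has two distinct features.
\item[(b)] If $\zeta=1$ and $D\ge4000$ is even, it has rank two.
\item[(c)] If $\zeta\to0$ and $\zeta\min\{n,D\}\to\infty$, its rank is $\dfrac{1+o(1)}{(\pi-1)\zeta}$.
\end{enumerate}
\end{corollary}

\subsection{Deep Inner Models}\label{deep}

By (\ref{lower}), whitening the input protects a single wide layer from collapse. It does not protect a deeper network, because the earlier layers are free to create anisotropy. Consider a bias-free ReLU network with hidden widths $D_1,\dots,D_J$, in which the weight vector of every neuron has norm at most one. The features are the $D=D_J\ge2$ outputs of the last hidden layer. Features that agree almost surely are counted once.

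\begin{theorem}\label{t4}
Let $J\ge2$, and let $x$ have any distribution with $0<\E|x|^2<\infty$. Then
\begin{equation}
\max\Theta=\lfloor D^2/4\rfloor\,D_1\cdots D_{J-1}\max_{|u|\le1}\E(u\cdot x)_+^2.
\end{equation}
Every maximizer has at most two distinct features if $D$ is even, and at most three if $D$ is odd.
\end{theorem}

Theorem~\ref{t4} applies in particular to the empirical distribution of a training set. It covers first-layer biases if a constant coordinate is appended to $x$.

\subsection{General Discussion}

Diversity rewards both large features and weakly correlated features. Once a layer occupies $k$ dimensions, a further dimension offers a decorrelation gain of order $1/k$ per unit of weight moved into it. The loss of variance does not shrink with $k$. Theorem~\ref{t3} locates the point where the loss exceeds the gain.

By homogeneity, $\Theta$ is the same function of $U$ for all centered elliptical inputs with covariance $\Sigma$. Theorems~\ref{t1}--\ref{t3} therefore hold for those inputs too. The proof of $\Lambda_k\le13$ uses only that no single neuron can be replaced with profit. It applies to every such layer if $k$ denotes the last coordinate that the layer uses. The constants $13$ and $1/8$ are not optimized.

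Our results concern the mean diversity, which is what the regularizer rewards. We do not treat its quantiles, which appear in the definition of $\vartheta$, or the dynamics of gradient descent.

\section{Consequences for the Regularization Algorithm}

We now add a training loss. The population form of the objective proposed in \cite{laakom} is
\begin{equation}
L_{aug}(w,U)=L(G)-2\beta\,\Theta(U),\qquad G(x)=\sum_{i=1}^Dw_i(u_i\cdot x)_+.
\end{equation}
Here $L$ is any non-negative functional with $L(0)<\infty$. Let $P$ be the projection onto the components with $\lambda_\ell\ge(4/\pi^2)\lambda_1$. Assume $P\ne I$, and let $\lambda_-$ be the largest remaining eigenvalue. The next lemma prices the use of the remaining components.

\begin{lemma}\label{l6}
Let $\lambda_-<\lambda'\le c^2$, and let $\mathcal E'$ be the ellipsoid of $\Sigma'=\diag(\max\{\lambda_\ell,\lambda'\})$. Suppose that $h\in L^2$ satisfies $\|\psi_v-h\|\le R$ for all $v\in\mathcal E'$. Then every layer satisfies
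\begin{equation}
\Theta(U)\le D^2R^2-\frac D4\Big(1-\frac{\lambda_-}{\lambda'}\Big)\sum_{i=1}^D|(I-P)v_i|^2.
\end{equation}
\end{lemma}

\begin{theorem}\label{t5}
Fix $\Sigma$, $L$, $\beta>0$ and $W>0$. Let $G_D$ minimize $L_{aug}$ over the layers of width $D$ and the output weights with $|w|\le W$. Then
\begin{equation}
\lim_{D\to\infty}\E\big(G_D(x)-G_D(Px)\big)^2=0.
\end{equation}
If $\lambda_2<(4/\pi^2)\lambda_1$ and $D$ is even, this expectation is at most
\[
\frac{2W^2L(0)}{\beta D\,\big(1-\pi^2\lambda_2/(4\lambda_1)\big)}.
\]
\end{theorem}

For example, take the squared loss, the target $x_n$ and $W=\sqrt2$. Without the regularizer, two neurons fit the target exactly. With it, the limiting risk is no better than that of the zero predictor, since $G_D(Px)$ is independent of $x_n$. This does not conflict with the gains reported in \cite{laakom}, which use a very small $\beta$ at a fixed width. It shows that $\beta$ must shrink as the layer grows.

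\section{Conclusion}

We studied the feature sets that the diversity regularizer favors. On Gaussian data, a maximally diverse ReLU layer spans a leading principal subspace. The cut-off for its components is $4/\pi^2$ of the top variance, and its rank follows a water-filling law with level $1/(\pi-1)$. With a large spectral gap, or with a second hidden layer, it consists of copies of two or three features. High diversity in this sense therefore does not certify low redundancy. Two questions remain open: the sharp rank when it is comparable to the width, and the structure of the local maxima that gradient methods reach.

\newpage
\section*{Supplementary Material}
\section{Proofs}

\subsection{Preliminaries}

\paragraph{The kernel.} The derivatives in Lemma~\ref{l1} follow from $\kappa'=c\arcsin$ and $\nabla_v\rho=(\hat v'-\rho\hat v)/r$. Both formulas extend continuously to $\rho=\pm1$, which gives the stated smoothness.

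With $t_m=\binom{2m-2}{m-1}4^{1-m}$, we have for $|\rho|\le1$
\[
\sqrt{1-\rho^2}=1-\sum_{m\ge1}\frac{t_m}{2m}\rho^{2m},\qquad
\rho\arcsin\rho=\sum_{m\ge1}\frac{t_m}{2m-1}\rho^{2m}.
\]
So $\kappa$ is a power series in $\rho^2$ with non-negative coefficients, and it is convex in $\rho^2$. Its tangents at $0$ and $1$, and its chord, give
\begin{equation}\label{kappa}
\max\Big\{c\Big(1+\frac{\rho^2}2\Big),\ \frac{1+\rho^2}2\Big\}\le\kappa(\rho)\le1-(1-c)(1-\rho^2).
\end{equation}
The series of $2-2\sqrt{1-\rho^2}-\rho\arcsin\rho$ also has non-negative coefficients. It starts at $\rho^4$, and its value at $1$ is $2-\pi/2<1/2$. Hence
\begin{equation}\label{quartic}
c\sqrt{1-\rho^2}+\kappa(\rho)\ge2c-\frac c2\rho^4.
\end{equation}

\paragraph{Recentering.} Differences of features do not change when a function $h\in L^2$ is subtracted from all of them. Thus
\begin{equation}\label{center}
\Theta=D\sum_i\|\psi_{v_i}-h\|^2-\Big\|\sum_i(\psi_{v_i}-h)\Big\|^2.
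\end{equation}
This is the classical link between maximal variance and enclosing balls; see \cite{lim}. We also use Popoviciu's inequality: for $a\in[0,t]^D$ with $t>0$,
\begin{equation}\label{pop}
\frac12\sum_{i\ne j}(a_i-a_j)^2\le\lfloor D^2/4\rfloor\,t^2.
\end{equation}
Equality holds exactly when $\lfloor D/2\rfloor$ or $\lceil D/2\rceil$ coordinates equal $t$ and the others equal $0$. Indeed, the left side is strictly convex in each coordinate, so it is maximal only at vertices of the cube.

\paragraph{Comparison with $\pm e_1$.} Fix a neuron $i$ of a maximally diverse layer, and write $\langle\cdot\rangle$ for the average over $j\ne i$. Put
\[
\eta=f_i(v_i),\qquad \bar r=\langle r_j\rangle,\qquad \bar v=\langle v_j\rangle,\qquad
\omega=\big\langle r_j\big(1-(\hat v_j\cdot e_1)^2\big)\big\rangle.
\]
Since $\pm e_1\in\mathcal E$, the upper bound in (\ref{kappa}) gives
\begin{equation}\label{jump}
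\eta\ge\max_\pm f_i(\pm e_1)=1-\langle r_j\kappa(\hat v_j\cdot e_1)\rangle+|\bar v\cdot e_1|
\ge(1-\bar r)+(1-c)\omega+|\bar v\cdot e_1|.
\end{equation}
All three terms on the right are non-negative.

\subsection{Proof of Lemma \ref{l2}}
\begin{proof}
For $v\ne0$, the map $t\mapsto f_i(tv)$ is a strictly convex quadratic on $t\ge0$. So $|u_i|\in\{0,1\}$ in every maximally diverse layer.

Let $F$ be the span of the $v_i$. Choose an orthonormal basis $y_1,\dots,y_k$ of $F$ that diagonalizes the restriction of the form $v^T\Sigma^{-1}v$, with diagonal entries $\theta_1\le\dots\le\theta_k$. By the Courant--Fischer theorem, $\theta_\ell\ge1/\lambda_\ell$. Apply the isometry $y_\ell\mapsto e_\ell$ to all the $v_i$. It preserves their Gram matrix, and hence $\Theta$. It changes $|u_i|^2$ from $\sum_\ell\theta_\ell(v_i\cdot y_\ell)^2$ to $\sum_\ell\lambda_\ell^{-1}(v_i\cdot y_\ell)^2$, which is no larger.

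The image is therefore a maximally diverse layer, and its non-zero weights still have norm one. Since the $v_i$ span $F$, this forces $\theta_\ell=1/\lambda_\ell$ for all $\ell$. By induction on $\ell$, the vector $y_\ell$ minimizes the Rayleigh quotient of $\Sigma^{-1}$ on the invariant subspace $\{y_1,\dots,y_{\ell-1}\}^\perp$, so it is an eigenvector. The $u_i$ span $\Sigma^{-1/2}F=F$.

Finally, suppose $v_i=0$. Then $\eta=0$, and (\ref{jump}) shows that the other $v_j$ all equal $\pm e_1$ and sum to zero. Thus $f_i(e_1)=0$, and replacing $v_i$ by $e_1$ changes neither $\Theta$ nor the span.
\end{proof}

\subsection{Proof of Lemma \ref{l3}}
\begin{proof}
The series of $1+c\arcsin\rho-c\rho$ has non-negative coefficients, and $(\rho_{ij})$ is a Gram matrix. The Schur product theorem gives $H\succeq c(\rho_{ij})$.

By Lemma~\ref{l1} and $H_{ii}=2$,
\[
\nabla f_i(v_i)=(b_i+2\eps)v_i-\eps\sum_{j=1}^DH_{ij}v_j,\qquad
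\nabla^2f_i(v_i)=b_iI+\alpha_i\hat v_i\hat v_i^T-N_i.
\]
Here $N_i=\frac{c\eps}{r_i}\sum_{j\ne i}r_j\sqrt{1-\rho_{ij}^2}\,\nu_{ij}\nu_{ij}^T$ for unit vectors $\nu_{ij}\in F$, so $\tr N_i=\alpha_i$.

The point $v_i$ maximizes $f_i$ on the surface $v^T\Sigma^{-1}v=1$. Hence $\nabla f_i(v_i)$ is a multiple of $\Sigma^{-1}v_i$. Since $K(\cdot,v_j)$ is homogeneous of degree one, the multiplier is $v_i\cdot\nabla f_i(v_i)=r_i^2+f_i(v_i)=\gamma_i$. This proves (\ref{first}). The second-order condition says that $\nabla^2f_i(v_i)\preceq\gamma_i\Sigma^{-1}$ on the tangent space. Dropping the term $\alpha_i\hat v_i\hat v_i^T\succeq0$ gives (\ref{second}).

The $k$-th column $z$ of $V$ is non-zero. By (\ref{first}),
\[
\sum_i\big(b_i+2\eps-\gamma_i/\lambda_k\big)z_i^2=\eps z^THz\ge0.
\]
So one of the coefficients is non-negative, which is (\ref{witness}).
\end{proof}

\subsection{Proof of Lemma \ref{l4}}
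\begin{proof}
We drop the index $i$, write $\rho_j=\rho_{ij}$, and use the notation of (\ref{jump}). Put
\[
p=\langle r_j\kappa(\rho_j)\rangle,\qquad q=\langle r_j\rho_j^2\rangle/\bar r\in[0,1].
\]
Since $\sigma=-\hat v\cdot\bar v$, we have $\eta=r^2-rp+r\sigma$, that is,
\begin{equation}\label{peq}
p=r+\sigma-\eta/r.
\end{equation}

\emph{The bound on $\alpha$.} By Jensen's inequality and $r_j\le1$, the part of $\bar v$ orthogonal to $e_1$ has squared norm at most $\omega$. Also $|\bar v\cdot e_1|\le1$. So (\ref{jump}) gives $\eta\ge(1-c)|\bar v|^2\ge(1-c)\sigma^2$. Since $\rho\arcsin\rho\ge0$, we have $r\alpha\le p$. Therefore
\[
\alpha\le1+\frac\sigma r-(1-c)\frac{\sigma^2}{r^2}\le1+\frac1{4(1-c)}<1.69.
\]

\emph{The bound on $r$.} Use (\ref{peq}), (\ref{kappa}), (\ref{jump}) and $r\le1$, and then $c(1+q/2)\le3/\pi<1$. This gives
\begin{equation}\label{rlow}
r\ge c\bar r(1+q/2)-\sigma+(1-\bar r)\ge c+cq/2-|\sigma|.
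\end{equation}
In particular, $r\ge c-|\sigma|$. If $A,t\ge0$ and $y\ge A-t$, then $y^2\ge A^2-2At$. So (\ref{rlow}) also yields
\begin{equation}\label{cubic}
(r-c)^2(r+2c)\ge2c(r-c)^2\ge\frac{c^3}2q^2-2c^2|\sigma|.
\end{equation}

\emph{The bound on $\gamma$.} We have
\[
\big|\rho_j^2-(\hat v\cdot e_1)^2\big|\le\big\|\hat v_j\hat v_j^T-e_1e_1^T\big\|=\sqrt{1-(\hat v_j\cdot e_1)^2}.
\]
The weighted mean $q$ minimizes $t\mapsto\langle r_j(\rho_j^2-t)^2\rangle$. Comparing it with $t=(\hat v\cdot e_1)^2$ gives
\[
\langle r_j\rho_j^4\rangle=\bar rq^2+\langle r_j(\rho_j^2-q)^2\rangle\le q^2+\omega.
\]
By (\ref{quartic}), it follows that $r\alpha\ge2c\bar r-\frac c2(q^2+\omega)-p$. We insert this and (\ref{peq}) into
\[
r(\gamma-c^2b)=r^3+r\eta-2c^2r+c^2r\alpha.
\]
Since $r^3-3c^2r+2c^3=(r-c)^2(r+2c)$, we obtain
\[
r(\gamma-c^2b)\ge\Big[(r-c)^2(r+2c)-\frac{c^3}2q^2\Big]
+\Big[\eta\Big(r+\frac{c^2}r\Big)-2c^3(1-\bar r)-\frac{c^3}2\omega\Big]-c^2\sigma.
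\]
The first bracket is at least $-2c^2|\sigma|$ by (\ref{cubic}). By $r+c^2/r\ge2c$ and (\ref{jump}), the second bracket is at least
\[
2c(1-c^2)(1-\bar r)+c\Big(2(1-c)-\frac{c^2}2\Big)\omega\ge0.
\]
Hence $r(\gamma-c^2b)\ge-3c^2|\sigma|$, which is (\ref{key}).
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
\begin{proof}
The claim about the span is in Lemma~\ref{l2}. For the inequality, we may assume that $D\ge100$ and that no weight is zero. By Lemma~\ref{l1},
\begin{equation}\label{expand}
\Theta=\frac D2\sum_ir_i^2-\frac14\Big|\sum_iv_i\Big|^2-\frac14\sum_{i,j}r_ir_j\kappa(\rho_{ij}).
\end{equation}
Since $\kappa$ is even, changing the signs of some $v_i$ affects only the middle term. Comparing a maximizer with uniformly random signs gives $|\sum_iv_i|^2\le\sum_ir_i^2\le D$. Hence
\[
|\sigma_i|\le\frac{\sqrt D+1}{D-1}\le\frac{10}{9\sqrt D}\le\frac19.
\]
Lemma~\ref{l4} now gives $r_i\ge1/2$ and $b_i\ge7/9$. It follows that $3|\sigma_i|/r_i+2\eps\le7/\sqrt D$. For the neuron in (\ref{witness}), inequality (\ref{key}) yields
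\[
\lambda_k\ge\frac{\gamma_i}{b_i+2\eps}\ge c^2\Big(1-\frac{3|\sigma_i|/r_i+2\eps}{b_i+2\eps}\Big)\ge c^2\Big(1-\frac9{\sqrt D}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{l5}}
\begin{proof}
Let $h=|g_1|/2=(\psi_{e_1}+\psi_{-e_1})/2$, $r=|v|$ and $\rho=\hat v\cdot e_1$. Lemma~\ref{l1} gives
\begin{equation}\label{dist}
\|\psi_v-h\|^2=\frac14+\frac r2\big(r-\kappa(\rho)\big).
\end{equation}
Put $y=\rho^2$. Since $v\in\mathcal E$ and $\lambda_2\le c^2$, we have $r^2\big(y+(1-y)/c^2\big)\le1$. To prove $r\le\kappa(\rho)$, it suffices to show that $Z:=\kappa(\rho)^2\big(y+(1-y)/c^2\big)\ge1$.

If $y\le3/4$, then (\ref{kappa}) and $1-c^2\le0.6$ give
\[
Z\ge(1+y/2)^2(1-0.6y)=1+y(0.4-0.35y-0.15y^2)\ge1.
\]
If $t:=1-y\le1/4$, then (\ref{kappa}) and $c^{-2}-1\ge4/3$ give
\[
Z\ge(1-t/2)^2(1+4t/3)\ge(1-t)(1+4t/3)=1+t(1-4t)/3\ge1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
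\begin{proof}
(a) Take $h=|g_1|/2$ in (\ref{center}). Lemma~\ref{l5} gives $\Theta\le D^2/4$, and the stated layer attains this value. At equality, $\sum_i\psi_{v_i}=Dh$ almost everywhere, and hence everywhere by continuity. On the hyperplane $g_1=0$, all the non-negative terms $\psi_{v_i}$ must vanish. So $v_i=a_ie_1$ with $|a_i|\le1$. Evaluating at $g=\pm e_1$ gives $\sum_i(a_i)_+=\sum_i(-a_i)_+=D/2$. Thus half of the $a_i$ equal $1$ and half equal $-1$.

(b) In the layer of part (a), replace one pair of weights $\pm e_1$ by $\pm e_2$. By (\ref{center}) and (\ref{dist}),
\[
\Theta=\frac{D^2}4+Ds(s-c)-\big\|s|g_2|-|g_1|\big\|^2.
\]
The last squared norm is $1+s^2-2cs\le1$, so $\Theta>D^2/4$. A layer whose weights are multiples of one unit vector $u$ has its features in $[0,|u\cdot x|]$. By (\ref{pop}), it has $\Theta\le D^2/4$ and is not a maximizer.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
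\begin{proof}
By Lemma~\ref{l2}, we may assume that the $u_i$ are unit vectors spanning $F=\operatorname{span}(e_1,\dots,e_k)$. Then $r_i\ge\sqrt{\lambda_k}\ge1-\delta_k$ for all $i$.

\emph{Upper bound.} Take the neuron $i$ in (\ref{witness}). The space $T=F\cap(\Sigma^{-1}v_i)^\perp$ has dimension $k-1$. Since $\Sigma^{-1}\succeq I$, the trace of the form $\Sigma^{-1}$ on $T$ is at most $\sum_{\ell=2}^k1/\lambda_\ell$. Summing (\ref{second}) over an orthonormal basis of $T$, and using $\gamma_i>0$, gives
\[
(k-1)b_i-\alpha_i\le\gamma_i\sum_{\ell=2}^k\frac1{\lambda_\ell}\le(b_i+2\eps)\sum_{\ell=2}^k\frac{\lambda_k}{\lambda_\ell}.
\]
This rearranges to $(b_i+2\eps)(\Lambda_k-\delta_k)\le\alpha_i+2\eps(k-1)$. Since $k\le D$, we have $\eps(k-1)\le k/D\le1$. Therefore
\[
\Lambda_k\le\delta_k+\frac{\alpha_i+2k/D}{2-\alpha_i}.
\]
Lemma~\ref{l4} gives $\alpha_i\le1.69$, so $\Lambda_k\le1+3.69/0.31<13$. Also $\alpha_i(1-\delta_k)\le\alpha_ir_i\le c$, so $\alpha_i\le c+2\delta_k$. The function $\alpha/(2-\alpha)$ is increasing and Lipschitz on $[0,1.69]$, and it equals $1/(\pi-1)$ at $\alpha=c$. This proves (\ref{upper}).

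\emph{Lower bound.} Let $k<n$. Taking $y=e_{k+1}$ in (\ref{second}) gives
\begin{equation}\label{unused}
\gamma_i\ge\lambda_{k+1}b_i\qquad\text{for all }i.
\end{equation}
Put $b_*=\max_ib_i\le2$ and $Q=\eps\sum_ir_i\hat v_i\hat v_i^T$. Then $\eps V^TV\preceq Q$ and $\eps^2V^T(\rho_{ij})V=Q^2$. Multiply (\ref{first}) on the left by $\eps V^T$ and use $H\succeq c(\rho_{ij})$:
\begin{equation}\label{matrix}
cQ^2\preceq\eps^2V^THV=\eps V^T(B+2\eps I)V-\eps V^T\Gamma V\Sigma^{-1}.
\end{equation}
For $\ell\le k$, the $(\ell,\ell)$ entry of (\ref{matrix}), together with (\ref{unused}), gives
\[
cQ_{\ell\ell}^2\le c(Q^2)_{\ell\ell}\le\Big(b_*\Big(1-\frac{\lambda_{k+1}}{\lambda_\ell}\Big)+2\eps\Big)Q_{\ell\ell}.
\]
Here $Q_{\ell\ell}>0$, because the weights span $F$. We divide by it and sum over $\ell\le k$. With $m=\frac1D\sum_ir_i$, this gives $b_*\Lambda_{k+1}\ge\eps D(cm-2k/D)$. The left side is non-negative and $\eps D\ge1$, so
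\begin{equation}\label{fill}
b_*\Lambda_{k+1}\ge cm-2k/D.
\end{equation}
Splitting the neurons as evenly as possible between $\pm e_1$ shows that $\max\Theta\ge\lfloor D^2/4\rfloor\ge2D^2/9$. By (\ref{expand}), $\Theta\le D^2m/2$. Thus $m\ge4/9$, and (\ref{fill}) gives $\Lambda_{k+1}\ge\frac4{9\pi}-\frac kD\ge\frac18-\frac kD$.

For the sharp constant, we improve the bound on $b_*$. Write $\delta=\delta_{k+1}$. The equality in (\ref{matrix}) shows that $V^T\Gamma V\Sigma^{-1}$ is symmetric. So the positive semidefinite matrices $V^T\Gamma V$ and $\Sigma^{-1}-I$ commute, and hence $V^T\Gamma V\Sigma^{-1}\succeq V^T\Gamma V$. Now (\ref{matrix}) and (\ref{unused}) give
\[
cQ^2\preceq\eps\sum_i(b_i+2\eps-\gamma_i)v_iv_i^T\preceq2(\delta+\eps)Q.
\]
Thus $c\|Q\|\le2(\delta+\eps)$. Also $\tr Q\ge m\ge1-\delta$. For every $i$, it follows that
\[
\alpha_i\ge c\eps\sum_{j=1}^Dr_j(1-\rho_{ij}^2)=c\big(\tr Q-\hat v_i^TQ\hat v_i\big)\ge c-3\delta-2\eps.
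\]
So $b_*\le2-c+3\delta+2\eps$. Since $\eps\le2k/D$, inequality (\ref{fill}) yields
\[
\Lambda_{k+1}\ge\frac{c(1-\delta)-2k/D}{2-c+3\delta+2\eps}\ge\frac1{\pi-1}-C\Big(\delta+\frac kD\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Part (a) is Theorem~\ref{t2}(a). In part (b), Theorem~\ref{t1} gives $\lambda_k>1/3$, so $k\le2$, and Theorem~\ref{t2}(b) gives $k\ge2$.

For (c), apply $y-y^2/2\le1-e^{-y}\le y$ with $y=\zeta\log(j/\ell)$, and compare the sums with integrals. This gives
\[
\zeta(j-1-\log j)-\zeta^2j\le\Lambda_j\le\zeta j.
\]
So $\Lambda_k\le13$ implies $k=O(1/\zeta)$. Hence eventually $k<n$, while $k/D\to0$ and $\delta_{k+1}\le\zeta\log(k+1)\to0$. By (\ref{lower}), $\zeta(k+1)\ge\frac1{\pi-1}-o(1)$, and in particular $k\to\infty$. Then $\Lambda_k=(1+o(1))\zeta k$, and (\ref{upper}) gives the matching bound.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}
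\begin{proof}
Let $z^{(l)}$ be the output of hidden layer $l$, and let $z=z^{(J-1)}$. Let $M=\max_{|u|\le1}\E(u\cdot x)_+^2$, attained at $u^*$. We have $\E|z^{(1)}|^2\le D_1M$ and $|z^{(l)}|^2\le D_l|z^{(l-1)}|^2$. Every feature lies in $[0,|z|]$. So (\ref{pop}) gives
\[
\Theta\le\lfloor D^2/4\rfloor\,\E|z|^2\le\lfloor D^2/4\rfloor D_1\cdots D_{J-1}M.
\]
To attain this value, give every first-layer neuron the weight $u^*$, and every later neuron the normalized all-ones vector. Then reverse the signs of $\lfloor D/2\rfloor$ weight vectors in the last hidden layer.

In a maximizer, (\ref{pop}) must be tight almost surely. So whenever $z\ne0$, at least $\lfloor D/2\rfloor$ features equal $|z|$ and all the others vanish. A feature equals $|z|$ only if its weight vector is $z/|z|$. Hence a feature is almost surely zero unless its weight vector occurs at least $\lfloor D/2\rfloor$ times in the last hidden layer.

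For even $D$, there are at most two such vectors, and if there are two, they fill the layer. For odd $D\ge5$, there are at most two such vectors, and the only other possible feature is zero. For $D=3$, the claim is trivial.
\end{proof}

\subsection{Proof of Lemma \ref{l6}}
\begin{proof}
Let $v=\Sigma^{1/2}u$ with $|u|\le1$. Write $v=tv'$ with $t\ge0$ and $v'\in\partial\mathcal E'$. Then $t^2=\sum_\ell y_\ell u_\ell^2\le1$, where $y_\ell=\min\{1,\lambda_\ell/\lambda'\}$. We have $\|\psi_{v'}\|^2=|v'|^2/2\ge\lambda'/2$. Also $\|h\|\le R$, because $0\in\mathcal E'$. Therefore
\[
\|\psi_v-h\|^2=t\|\psi_{v'}-h\|^2+(1-t)\|h\|^2-t(1-t)\|\psi_{v'}\|^2\le R^2-\frac{\lambda'}2t(1-t).
\]
The Cauchy--Schwarz inequality gives $t^4\le\sum_\ell y_\ell^2u_\ell^2$. Hence
\[
2t(1-t)\ge t^2-t^4\ge\sum_\ell y_\ell(1-y_\ell)u_\ell^2\ge\frac1{\lambda'}\Big(1-\frac{\lambda_-}{\lambda'}\Big)|(I-P)v|^2.
\]
Sum over the neurons and apply (\ref{center}).
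\end{proof}

\subsection{Proof of Theorem \ref{t5}}
\begin{proof}
Let $\Theta_D$ be the maximal diversity at width $D$, and let $(w,U)$ define $G_D$. Comparing it with a maximally diverse layer with $w=0$ gives $\Theta(U)\ge\Theta_D-L(0)/(2\beta)$. The ReLU is $1$-Lipschitz, so the Cauchy--Schwarz inequality gives
\[
\E\big(G_D(x)-G_D(Px)\big)^2\le W^2\sum_i|(I-P)v_i|^2.
\]
For any $\lambda'$, $h$ and $R$ as in Lemma~\ref{l6}, it follows that
\begin{equation}\label{final}
\E\big(G_D(x)-G_D(Px)\big)^2\le\frac{4W^2}{D(1-\lambda_-/\lambda')}\Big(D^2R^2-\Theta_D+\frac{L(0)}{2\beta}\Big).
\end{equation}
If $\lambda_2<c^2$ and $D$ is even, take $\lambda'=c^2$. Lemma~\ref{l5}, applied to $\Sigma'$, allows $R=1/2$. Theorem~\ref{t2} gives $\Theta_D=D^2/4$, and the explicit bound follows.

In general, fix $\lambda'\in(\lambda_-,c^2)$. By (\ref{final}), it suffices to find $h$ and $R$ with $D^2R^2-\Theta_D=o(D)$.

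\emph{Choice of $h$ and $R$.} For a probability measure $\mu$ on $\mathcal E'$, let
\[
\mathcal V(\mu)=\frac12\iint\|\psi_v-\psi_{v'}\|^2\,d\mu(v)\,d\mu(v').
\]
This functional is weakly continuous. On the empirical measure of a layer, it equals $\Theta/D^2$. Drawing $D$ independent neurons from any measure $\mu'$ gives $\E\,\Theta=D(D-1)\mathcal V(\mu')$. Let $\mu$ be a weak limit point, as $D\to\infty$, of the empirical measures of maximally diverse layers for $\Sigma'$. By these facts, $\mu$ maximizes $\mathcal V$. By Theorem~\ref{t1} applied to $\Sigma'$, it is supported in the range of $P$, where $\mathcal E'$ and $\mathcal E$ coincide.

Put $h=\int\psi_v\,d\mu(v)$ and $R^2=\mathcal V(\mu)=\int\|\psi_v-h\|^2d\mu(v)$. Mix $\mu$ with a point mass of weight $t$ at $v\in\mathcal E'$. Maximality gives
\[
(1-t)R^2+t(1-t)\|\psi_v-h\|^2\le R^2.
\]
Subtract $(1-t)R^2$, divide by $t$ and let $t\to0$. We get $\|\psi_v-h\|\le R$ on $\mathcal E'$. By the definition of $R$, equality holds $\mu$-almost everywhere.

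\emph{Lower bound on $\Theta_D$.} We use stratified sampling, as in \cite{makovoz}. Given $\xi>0$, partition $\mathcal E$ into $M$ cells of diameter at most $\xi$. Write $\mu=\frac1D\sum_i\mu_i$ as follows. For each cell $A$, let $\lfloor D\mu(A)\rfloor$ of the $\mu_i$ equal $\mu(\cdot\mid A)$. Let the others, at most $M$ in number, equal the normalized remainder. Draw $v_i\sim\mu_i$ independently. We have $\|\psi_v-\psi_{v'}\|\le|v-v'|$ and $\|\psi_v\|\le1$ on $\mathcal E$, so (\ref{center}) gives
\[
\Theta_D\ge\E\,\Theta=D^2R^2-\sum_i\E\big\|\psi_{v_i}-\E\psi_{v_i}\big\|^2\ge D^2R^2-D\xi^2-M.
\]
Here the expectations are over the random neurons. Since $\xi$ is arbitrary and $M$ does not depend on $D$, we conclude that $D^2R^2-\Theta_D=o(D)$.
\end{proof}

\end{document}
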